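# A Sensing Policy for Restless Bandits with Heavy-Tailed Memory: Logarithmic Weak Regret down to the Golden Ratio

Claude

*Autonomous unpublished manuscript*

*Abstract*—Logarithmic weak regret in the restless multi-armed bandit problem is extended from finite-state Markov rewards to hidden Markov rewards with countably many states, and the limit of this extension is determined. Suppose that the return times of the chains have tails of order at most $y^{-a}$, up to logarithmic factors, and that each chain starts from a fixed unknown state. It is shown that logarithmic weak regret is attainable on this class if and only if $a$ exceeds the golden ratio $\varphi$. For $a\ge2$ the proposed policy attains the Lai–Robbins constant of independent rewards. For $\varphi<a<2$ it attains $1/(a-1)$ times that constant, and this factor is unavoidable. For $1<a\le\varphi$ the optimal regret exponent is $1-a^2/(a+1)$. Matching bounds are also given for stationary initial states, where the threshold is $a=2$. The policy uses no knowledge of state spaces, mixing times or reward gaps. One version does not use $a$ either, and its regret is logarithmic for every $a>\varphi$ under a fixed start.

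## I. INTRODUCTION

A secondary user in a cognitive radio (CR) network must learn which frequency band gives the highest data rate while it is already transmitting. It observes only the band that it senses, and the primary traffic on the other bands keeps evolving. The choice of bands is therefore a restless multi-armed bandit (RMAB) problem. The usual performance measure is the weak regret, which compares a policy with the best single band.

Oksanen, Koivunen and Poor [1] proposed sensing suboptimal bands at exponentially spaced times. Their main result states that the weak regret of their index policy is asymptotically logarithmic for bounded independent and identically distributed (i.i.d.) rewards and for finite-state Markov rewards. Such models forget their past exponentially fast. Measured spectrum occupancy, however, often has heavy-tailed idle and busy periods [2], [3]. A single period can then cover most of the observation record and make the best band look poor.

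In this paper the finite-state assumption is replaced by a tail condition on return times, and the optimal regret is found for every tail exponent $a>1$. The table gives the result for the two most common initial conditions. Here $C$ is the Lai–Robbins constant of the stationary reward distributions and $\varphi=(1+\sqrt5)/2$.

| Tail exponent | Fixed initial state | Stationary initial state |
|---|---|---|
| $a>2$ | $C\ln t$ | $C\ln t$ |
| $\varphi<a\le2$ | $\dfrac{C}{a-1}\ln t$ | $t^{2-a+o(1)}$ |
| $1<a\le\varphi$ | $t^{1-a^2/(a+1)+o(1)}$ | $t^{2-a+o(1)}$ |

Each entry is an asymptotic upper bound on every instance of its class. A policy with subpolynomial regret on the class cannot improve the logarithmic entries at any i.i.d. instance. No policy improves the exponents in the other entries on the whole class. The models of [1] all lie in the first row. In the second row, the regret under a fixed start stays logarithmic although the return times may have infinite variance.

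Section II reviews earlier work and Section III states the model. Section IV defines the policy. Section V states the results and proves the upper bounds, and Section VI proves the lower bounds. Section VII concludes.

## II. RELATED WORK

For i.i.d. rewards, the logarithmic lower bound was proved in [4] and extended to nonparametric families in [5]. In [6] it was attained for arbitrary distributions on $[0,1]$; see also [7].

For restless finite-state chains, logarithmic weak regret was obtained in [8] with regenerative cycles, in [9] with deterministic epochs, and in [10] with estimated exploration rates. These policies are tuned with bounds on system parameters. In [11] the index of [1] was generalized and combined with regenerative cycles for observed two-state channels. In [12] finite chains with unobserved states and action-dependent dynamics were studied. The regret there is logarithmic given a bound on the bias functions and nearly logarithmic without one. The superlogarithmic lower bound of [12] concerns rarely switching policies, and ours is not of that kind.

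Beyond finite state spaces, [13] assumes a known bound on the sum of the uniform mixing coefficients, and [14] assumes a known decay rate for mixing coefficients defined in the supremum norm. Both require the past to be forgotten uniformly over histories. This can fail under heavy tails, since a busy period that has lasted long is then likely to continue. We know of no earlier sharp regret bounds for the classes considered here.

Several ingredients are borrowed. Spreading exploration evenly in logarithmic time is the idea of [1]. Our test statistic is the empirical divergence of [6], and exploration rates are estimated from data as in [10]. Explaining heavy-tailed deviations by a few long jumps is classical [15], [16]. One lower bound combines the change of measure of [4] with the insertion of a change point, as in [17]. A different trade-off between extra exploration and robustness appears in [18]. The new parts are the rule that weighs evidence across time scales and the resulting thresholds, constants and exponents.

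## III. PROBLEM FORMULATION

### A. System Model

There are $N\ge2$ mutually independent bands. The state of band $n$ is a time-homogeneous Markov chain on a countable set and is unaffected by sensing. Given the states, the rewards $x_n(t)\in[0,1]$ are independent, and the law of each depends only on the current state of its band. In each slot $t=1,2,\dots$ a possibly randomized policy senses one band. It observes the reward but not the state.

Each chain has a reference state. Cutting time after each visit to that state gives *cycles* of lengths $L_{n,1},L_{n,2},\dots$. The cycles, including their rewards, are independent, and they are identically distributed from the second one on. Let
$$a>1,\qquad a-1\le b\le a .$$
We assume that for some unknown $M<\infty$, all $n$ and all $y\ge1$,
$$\mathrm P\{L_{n,1}\ge y\}\le \frac{M(1+\ln y)^M}{y^{b}},\qquad \mathrm P\{L_{n,2}\ge y\}\le \frac{M(1+\ln y)^M}{y^{a}}. \tag{1}$$
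Band $n$ then has a stationary reward distribution $\nu_n$, with mean $\mu_n$. The integral $\nu_n(f)$ of a bounded function $f$ equals the expected sum of $f(x_n(t))$ over the second cycle, divided by $\mathrm E[L_{n,2}]$.

We also assume that the best band $n^*$ is unique and that $\mu^*=\mu_{n^*}<1$. The class of all such instances is denoted by $\mathcal M(a,b)$. It covers the following cases.

* **Fixed start.** An irreducible chain that obeys the second bound in (1) and starts from any fixed state has $b=a$. Indeed, an excursion from the reference state visits the starting state with positive probability, so the tail of $L_{n,1}$ is bounded by a constant multiple of that of $L_{n,2}$.
* **Stationary start.** The same chain started from its stationary law has $b=a-1$, because $\mathrm P\{L_{n,1}=y\}=\mathrm P\{L_{n,2}\ge y\}/\mathrm E[L_{n,2}]$.
* **The models of [1].** I.i.d. rewards and irreducible finite chains satisfy (1) for all $a$ and $b$.

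### B. Objective

Let $T_n(t)$ count the sensings of band $n$ up to time $t$, and let $\Delta_n=\mu^*-\mu_n$. As in [1], the expected weak regret is
$$\mathrm E[R(t)]=\sum_{n\ne n^*}\Delta_n\,\mathrm E[T_n(t)]. \tag{2}$$
The optimal coefficient of $\ln t$ for i.i.d. rewards is
$$C=\sum_{n\neq n^*}\frac{\Delta_n}{D_n},\qquad D_n=\inf\{\mathrm{KL}(\nu_n\|\nu'):\ \nu'\text{ on }[0,1]\text{ has mean}>\mu^*\}.$$
We use the dual formula [6], [7]
$$D_n=\max_{0\le\lambda\le1}\int\psi(\lambda,\mu^*,x)\,\nu_n(dx),\qquad \psi(\lambda,u,x)=\ln\Big(1+\lambda\frac{u-x}{1-u}\Big). \tag{3}$$
By (3) and Pinsker's inequality, $0<D_n<\infty$ for $n\ne n^*$. For $\lambda,u\in[0,1)$ and $x\in[0,1]$, differentiation gives
$$0\le\partial_u\psi\le 1/(1-u). \tag{4}$$

### C. Practicality of the System Model

Hidden states allow for sensing errors and for primary traffic driven by queues or sessions that the secondary user cannot see. Our lower bounds use the fact that the states are hidden. The condition $\mu^*<1$ does not affect the order of the regret, since all rewards can be halved.

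The loss in collected reward relative to band $n^*$ is at most the number of suboptimal sensings. Our upper bounds therefore hold for that loss too, up to an instance-dependent factor. The lower bounds are claimed for (2). All results are asymptotic for a fixed instance.

## IV. THE PROPOSED POLICY

Put
$$\kappa=\max\Big\{1,\frac1{a-1}\Big\},\qquad \gamma=\frac{ab}{b+1}.$$
Note that $\gamma>1$ exactly when $b(a-1)>1$. We define the policy $\pi_{a,b}$ for $a\le2$. For $a>2$ we set $\pi_{a,b}=\pi_{2,\min\{b,2\}}$.

Time is divided into stages. Stage $k$ has $\ell_k=N\lceil e^{k^2}\rceil$ slots and ends at time $t_k$, so that
$$e^{k^2}\le\ell_k\le t_k\le2\ell_k,\qquad \ell_k\ge Nk^5 .$$
The *size* of stage $k$ is $h_k=k^2-(k-1)^2$, which is roughly its length in logarithmic time. The size of a set of stages is the sum of their sizes.

Each stage will cast a vote for one band. The policy resolves conflicting votes by the cost of explaining them away. After stage $J$, let
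$$\beta_J=\min\{b,\ \kappa+J^{-1/4}\}\in[a-1,a].$$
A *cover* of a set $B\subseteq\{1,\dots,J\}$ is a collection of intervals of stages in $[1,J]$ whose union contains $B$. It consists of

* one *initial piece* $[1,k]$, possibly empty ($k=0$), at cost $\beta_Jk^2$;
* any number of *ordinary pieces* $[i,k]$, each at cost $ak^2-(i-1)^2$.

Let $\mathrm{cost}_J(B)$ be the least total cost of a cover. It can be found by dynamic programming over the stages.

In stage $k$ the policy acts as follows. Ties are broken by band number, and the first *leader* is $g_1=1$.

1. **Choose the numbers of probes.** Stage $k$ is *dense* if $k=1$ or if an alarm was raised in a stage $j$ with $j<k\le j^2$. Then $m_{n,k}=k^5$ for all $n$. Otherwise the stage is *sparse*. The previous vote $v_{k-1}$ then gets $k^5$ probes, and every other band gets
$$m_{n,k}=\min\Big\{k^5,\ \Big\lceil \frac{\kappa h_k}{D_{n,k-1}}+k^{3/4}\Big\rceil\Big\},\qquad 1/0=\infty. \tag{5}$$
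2. **Sense.** Choose disjoint sets of $m_{1,k},\dots,m_{N,k}$ slots of the stage uniformly at random. Sense band $n$ in the $n$th set, and call these observations its *probes*. Sense $g_k$ in all remaining slots.
3. **Vote.** Let $\bar x_{n,k}$ be the mean of the probes of band $n$ in this stage. In a dense stage, $v_k$ maximizes $\bar x_{n,k}$. In a sparse stage, $v_k=v_{k-1}$.
4. **Check the vote.** With $u_k=\min\{\bar x_{v_k,k},1-1/k\}$ and $\Lambda_k=\{0,1/k,\dots,(k-1)/k\}$, compute
$$D_{n,k}=\max_{\lambda\in\Lambda_k}\frac1{m_{n,k}}\sum_{\text{probes }x\text{ of band }n}\psi(\lambda,u_k,x).$$
For $k\ge2$, raise an *alarm* if $v_k\ne v_{k-1}$, or if $m_{n,k}D_{n,k}<\kappa h_k$ for some $n\ne v_k$.
5. **Choose the next leader.** Let $g_{k+1}$ minimize $\mathrm{cost}_k(\{j\le k:v_j\ne n\})$ over $n$.

Band $v_k$ always has $k^5$ probes in stage $k$, and the vote can change only in a dense stage.

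## V. REGRET ANALYSIS

**Theorem 1.** *Let $a>1$ and $a-1\le b\le a$. The policy $\pi_{a,b}$ has the following properties.*

*(i) If $\gamma>1$, then on every instance of $\mathcal M(a,b)$,*
$$\mathrm E[R(t)]\le\kappa\, C\ln t+O\big((\ln t)^{7/8}\big). \tag{6}$$
*(ii) If $\gamma\le1$, then $\mathrm E[R(t)]\le t^{1-\gamma+o(1)}$ on every instance of $\mathcal M(a,b)$.*

*(iii) If $\gamma=1$, then (6) holds on every instance of every class $\mathcal M(a',b')$ with $a'>a$ and $b'>b$.*

Call a policy *consistent* on a class if, on each instance of the class, $\mathrm E[R(t)]=o(t^\eta)$ for all $\eta>0$.

**Theorem 2.** *Let $a>1$ and $a-1\le b\le a$.*

*(i) A policy that is consistent on $\mathcal M(a,b)$ satisfies $\liminf_{t}\mathrm E[R(t)]/\ln t\ge\kappa C$ on every i.i.d. instance of the class.*

*(ii) If $\gamma\le1$, there are two instances in $\mathcal M(a,b)$ and a constant $c>0$ such that, for every policy and all large $t$, the two expected regrets sum to at least $c\,t^{1-\gamma}(\ln t)^2$.*

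*For $b=a$, both parts hold within the subclass of irreducible chains with fixed start. For $b=a-1$, both hold within the subclass of irreducible chains with stationary start.*

Thus logarithmic weak regret is attainable on $\mathcal M(a,b)$ if and only if $b(a-1)>1$. For $b=a$ this means $a>\varphi$, and for $b=a-1$ it means $a>2$. At equality, the impossibility uses the logarithmic factor allowed in (1).

Two choices of $(a,b)$ give policies that need no tuning.

**Corollary.** *On i.i.d. and irreducible finite-state instances, $\pi_{2,2}$ has expected regret at most $(C+o(1))\ln t$. On $\bigcup_{a>\varphi}\mathcal M(a,a)$, the policy $\pi_{\varphi,\varphi}$ has expected regret at most $(\varphi C+o(1))\ln t$. No policy consistent on this union has a smaller coefficient at any i.i.d. instance.*

*Proof:* Apply Theorem 1(i), Theorem 1(iii), and Theorem 2(i) with $a\downarrow\varphi$, using $1/(\varphi-1)=\varphi$. ∎

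The rest of this section proves Theorem 1. We may assume $a\le2$. Indeed, for $a>2$ the class lies in $\mathcal M(2,\min\{b,2\})$, which also has $\kappa=1$ and $\gamma>1$. Below, $c>0$, the constants in $O(\cdot)$, and the meaning of "large" may depend on the instance and on the tail exponents.

### A. Intuitive Sketch

This subsection is only motivation. Suppose that the observations favor one band until time $t^u$ and another band from then until $t$. One of the two parts is misleading.

The later part can be caused by a cycle of length $t$ that starts near $t^u$. About $t^u$ cycles have this opportunity, so the probability is about $t^{-(a-u)}$. The earlier part can be caused by a long first cycle, with probability about $t^{-bu}$. If bands are explored at $\rho$ times the Lai–Robbins rate, it can also be caused by sampling noise, with probability about $t^{-\rho u}$.

Let $\beta=\min\{b,\rho\}$. A policy that accepts the likelier explanation errs with probability about $t^{-\max\{\beta u,\,a-u\}}$. At the worst $u$ the exponent is $a\beta/(\beta+1)$. Logarithmic regret calls for an exponent of at least 1, that is, $\beta\ge1/(a-1)$. The condition on $b$ is the threshold, and the condition on $\rho$ is the factor $\kappa$. The dense stages ensure that sampling noise matters only before the first alarm.

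### B. Concentration Within a Stage

We use the following result of Hoeffding [19, Theorems 2 and 4].

**Lemma 1.** *Let $Y$ and $Y'$ be the sums of $m$ values drawn from a finite population without and with replacement, respectively. Then $\mathrm E[f(Y)]\le \mathrm E[f(Y')]$ for every continuous convex $f$. If the population lies in an interval of length $w$, then $Y/m$ differs from the population mean by more than $\epsilon$ with probability at most $2e^{-2m\epsilon^2/w^2}$.*

Let $\mathcal X$ be the $\sigma$-field of all states and rewards at all times. Given $\mathcal X$ and the earlier stages, the probes of band $n$ in stage $k$ are a sample without replacement from its $\ell_k$ rewards in that stage. So Lemma 1 applies conditionally. Write $\langle f\rangle_{n,k}$ for the average of $f(x_n(t))$ over all slots of stage $k$.

**Lemma 2.** *For large $k$, uniformly in $n$, measurable $f:[0,1]\to[0,1]$, $r\in[k^3,k^6]$ and $\epsilon\in[1/k,1]$,*
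$$\mathrm P\Big\{|\langle f\rangle_{n,k}-\nu_n(f)|>\epsilon,\ \ \max_{q\le t_k}L_{n,q}<e^{k^2}/r\Big\}\le2e^{-c\epsilon^2r}.$$

*Proof:* Put $y=e^{k^2}/r$ and $L=L_{n,2}$. Let $Y_q$ be the sum of $f(x_n(t))-\nu_n(f)$ over cycle $q$ if $L_{n,q}<y$, and let $Y_q=0$ otherwise. For $q\ge2$ these variables are i.i.d., with
$$|Y_q|\le y,\qquad \mathrm E[Y_q^2]\le y\,\mathrm E[L],\qquad |\mathrm E[Y_q]|\le\mathrm E[L\mathbf 1\{L\ge y\}]=o(1/k).$$
The last bound holds because the untruncated sum has mean zero and $a>1$.

Stage $k$ lies within the first $t_k$ cycles. Apart from the cycles containing its two endpoints, it consists of consecutive complete cycles of index at least 2. On the event in question,
$$\epsilon\ell_k<2y+t_k|\mathrm E[Y_2]|+2\max_{Q\le t_k}\Big|\sum_{q=2}^Q(Y_q-\mathrm E[Y_q])\Big|.$$
For large $k$ the first two terms total at most $\epsilon\ell_k/2$. The maximum therefore exceeds $z=\epsilon\ell_k/4$. By the maximal form of Bernstein's inequality [20], this has probability at most
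$$2\exp\Big(-\frac{z^2}{2t_ky\,\mathrm E[L]+4yz/3}\Big)\le2e^{-c\epsilon^2r}.\qquad∎$$

### C. The Number of Probes

**Lemma 3.** *For $n\ne n^*$, $\ \mathrm E[m_{n,k}]\le\kappa h_k/D_n+O(k^{3/4})$.*

*Proof:* Consider the identity function and the functions $\psi(\lambda,\mu^*,\cdot)$ with $\lambda\in\Lambda_k$. Call stage $k$ *typical* if, for every band $n$ and each of these $k+1$ functions $f$, the probe average of $f$ is within $k^{-1/3}$ of $\nu_n(f)$.

Each function has a range of length $O(\ln k)$. By (1) and $b\ge a-1$, the probability that some band has a cycle of length at least $e^{k^2}/k^3$ among its first $t_k$ cycles is at most $e^{-(a-1)k^2+O(\ln k)}$. Apply Lemma 2 to the rescaled functions with $r=k^3$ and $\epsilon=1/k$. Then apply Lemma 1 with $m_{n,k}\ge k^{3/4}$ and deviation $k^{-1/3}/2$. For large $k$ this gives
$$\mathrm P\{\text{stage }k\text{ is not typical}\}\le \exp\big(-ck^{1/12}/(\ln k)^2\big). \tag{7}$$

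Suppose that $k$ is large and that stages $k-1$ and $k$ are typical. We claim that $v_k=n^*$. This is clear if stage $k$ is dense or if $v_{k-1}=n^*$. If $v_{k-1}\ne n^*$, then $u_{k-1}<\bar x_{n^*,k-1}$, and $\ln(1+z)\le z$ gives $D_{n^*,k-1}=0$. This raises an alarm, so stage $k$ is dense, and the claim follows.

For $n\ne n^*$, the integral in (3) is concave in $\lambda$, vanishes at 0, and is at most $\lambda/(1-\mu^*)$. Rounding its maximizer down to $\Lambda_k$ therefore loses at most $1/(k(1-\mu^*))$. Since $|u_k-\mu^*|\le k^{-1/3}$, typicality and (4) give
$$D_{n,k}=D_n+O(k^{-1/3}). \tag{8}$$

If stage $k-2$ is also typical, then $v_{k-1}=n^*$ and (8) holds for $k-1$ too. Whether stage $k$ is dense or sparse, for $n\neq n^*$ we get
$$m_{n,k}D_{n,k}\ge\Big(\frac{\kappa h_k}{D_{n,k-1}}+k^{3/4}\Big)D_{n,k}\ge\kappa h_k-O(k^{2/3})+\tfrac12D_nk^{3/4}\ge\kappa h_k .$$
Hence stage $k$ raises no alarm.

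It follows that if all stages in $[\sqrt k-2,\,k-1]$ are typical, then stage $k$ is sparse and $v_{k-1}=n^*$. In that case (5) and (8) give $m_{n,k}\le\kappa h_k/D_n+O(k^{3/4})$. By (7) the complementary event has probability $o(k^{-5})$, and always $m_{n,k}\le k^5$. ∎

### D. The Probability of a Wrong Leader

Put $\gamma_J=a\beta_J/(\beta_J+1)$. We first show that two different bands cannot both explain the votes cheaply.

**Lemma 4.** *If $B_1\cup B_2=\{1,\dots,J\}$, then $\max\{\mathrm{cost}_J(B_1),\mathrm{cost}_J(B_2)\}\ge\gamma_JJ^2$.*

*Proof:* Write $\beta=\beta_J$. An initial piece costs $\beta$ times its size. An ordinary piece costs at least $a$ times its size, and $a\ge\max\{1,\beta\}$.

Take optimal covers, with costs $c_1$ and $c_2$, numbered so that the first has a piece containing stage $J$. If this is its initial piece, then $c_1\ge\beta J^2\ge\gamma_JJ^2$, since $\beta+1\ge a$.

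Otherwise the piece is an ordinary piece $[i,J]$, with cost $aJ^2-x$, where $x=(i-1)^2$. The other pieces of the two covers together cover $[1,i-1]$, which has size $x$. They still do so after the shorter of the two initial pieces is discarded. Let $y$ be the size of the part of $[1,i-1]$ covered by the remaining pieces of the first cover. Those of the second cover then have total size at least $x-y$.

If $\beta\ge1$, or if the discarded piece belongs to the first cover, then $c_1\ge aJ^2-x+y$ and $c_2\ge\beta(x-y)$. Hence $\beta c_1+c_2\ge a\beta J^2$.

Otherwise $\beta<1$ and only ordinary pieces remain in the second cover. Then $c_1\ge aJ^2-x+\beta y$ and $c_2\ge x-y$. Hence $c_1+\beta c_2\ge aJ^2-(1-\beta)x\ge a\beta J^2$.

In both cases $(1+\beta)\max\{c_1,c_2\}\ge a\beta J^2$. ∎

**Lemma 5.** *On every instance of $\mathcal M(a,b)$, for large $J$ and $\theta=1-J^{-1/3}$,*
$$\mathrm P\{g_{J+1}\ne n^*\}\le4e^{-\theta(\gamma_JJ^2-6J)}+e^{-cJ^{5/2}}. \tag{9}$$
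*If the instance lies in $\mathcal M(a',b')$ with $a'>a$ and $b'>b$, then (9) also holds with a constant $\theta>1$.*

*Proof:* Let $\epsilon=\frac15\min_{n\ne n^*}\Delta_n$, $\ j_0=\lceil\sqrt J\rceil$ and $\beta=\beta_J$. For the second statement, take $\delta=\min\{a'-a,b'-b\}$ and $\theta=1+\frac14\min\{\delta,\epsilon^3\}$.

Let $B=\{j\le J:v_j\ne n^*\}$. If $g_{J+1}\ne n^*$, then $B$ and $\{j\le J:v_j\ne g_{J+1}\}$ together contain every stage up to $J$. By the choice of the leader, $B$ costs at least as much as the other set. Lemma 4 gives
$$g_{J+1}\ne n^*\ \Longrightarrow\ \mathrm{cost}_J(B)\ge\gamma_JJ^2. \tag{10}$$
We bound $\mathrm{cost}_J(B)$ by contributions from long cycles and from sampling noise.

*Step 1: long cycles.* Consider cycle $q\le t_J$ of band $n$. Let $i$ be the least index with $q\le t_i$, and let $k$ be the largest index in $[1,J]$ with $L_{n,q}\ge e^{k^2}/J^3$. Call the cycle *long* if $k\ge\max\{i,j_0\}$. A long cycle *spoils* the stages in $[i,k]$. Its weight is
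$$w=bk^2\ \text{ if }q=1,\qquad w=ak^2-(i-1)^2\ \text{ if }q\ge2 .$$
In both cases $(a-1)k^2\le w\le2k^2$, and $w$ is at least $\beta$ times the size of $[i,k]$. Let $W$ be the total weight of the long cycles of all bands.

The index $i$ depends only on $q$, and the cycle lengths are independent. Therefore
$$\ln\mathrm E[e^{\theta W}]\le\sum_{n,q}\ \sum_{k=\max\{i,j_0\}}^J\mathrm P\{L_{n,q}\ge e^{k^2}/J^3\}\,e^{\theta w}.$$
Here $J\le k^2$. By (1), the probability is at most $e^{-ak^2+O(\ln k)}$ for $q\ge2$ and at most $e^{-bk^2+O(\ln k)}$ for $q=1$. The number of values of $q$ with a given $i\le k$ is $\ell_i\le e^{(i-1)^2+O(k)}$.

So the terms with $q\ge2$ and a given pair $(i,k)$ sum to at most $e^{-(1-\theta)w+O(k)}$. The same bound holds for the terms with $q=1$ and a given $k$. For $\theta=1-J^{-1/3}$ we have $(1-\theta)w\ge(a-1)k^{4/3}$. Under the second hypothesis, each term gains a factor $e^{-\delta k^2}$, while $(\theta-1)w\le\delta k^2/2$. In either case the sum over $i\le k$ and $k\ge j_0$ tends to zero. Hence, for large $J$,
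$$\mathrm E[e^{\theta W}]\le2. \tag{11}$$

*Step 2: clean stages.* Call a stage *clean* if it lies in $[j_0,J]$ and is not spoiled. If $j$ is clean, then $L_{n,q}<e^{j^2}/J^3$ for all $n$ and all $q\le t_j$.

Let $\Omega\in\mathcal X$ be the event that, in every clean stage, the average reward of each band $n$ over the whole stage is within $\epsilon$ of $\mu_n$. Lemma 2 with $r=J^3\in[j^3,j^6]$ gives $\mathrm P(\Omega^c)\le2NJe^{-c\epsilon^2J^3}$.

Let $\Omega'\subseteq\Omega$ be the event that, in addition, $|\bar x_{n,j}-\mu_n|\le2\epsilon$ whenever $j$ is clean and $m_{n,j}=j^5$. Since $j^5\ge J^{5/2}$, Lemma 1 gives
$$\mathrm P(\Omega')\ge1-e^{-cJ^{5/2}}. \tag{12}$$
On $\Omega'$, every clean dense stage votes for $n^*$.

*Step 3: sampling noise.* Put $u=\mu^*-3\epsilon\in(0,1)$. Call a clean stage $j$ *misleading* if
$$\max_{\lambda\in\Lambda_j}\ \sum_{\text{probes }x\text{ of band }n^*}\psi(\lambda,u,x)\ge\kappa h_j .$$
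Let $V$ be the total size of the misleading stages, and put $\sigma=1+\epsilon^3$. For $z\ge-1$, concavity gives $(1+z)^{\sigma-1}\le1+(\sigma-1)z$, and hence
$$(1+z)^\sigma\le1+\sigma z+(\sigma-1)z^2 .$$

Let $Z=(u-x_{n^*}(t))/(1-u)$. Then $Z\ge-1$ and $|Z|\le1/(3\epsilon)$. On $\Omega$, its average over a clean stage is at most $-2\epsilon$. The average of $e^{\sigma\psi}=(1+\lambda Z)^\sigma$ over that stage is therefore at most $1-2\sigma\lambda\epsilon+\lambda^2\epsilon/9\le1$.

Condition on $\mathcal X$ and on the earlier stages, and suppose that $\Omega$ holds. By Lemma 1, Markov's inequality and a union bound over $\Lambda_j$, stage $j$ is misleading with probability at most $je^{-\sigma\kappa h_j}$. For large $J$ we have $\theta\beta\le(1+\epsilon^3/2)\kappa$. Conditioning successively on the stages gives, on $\Omega$,
$$\mathrm E[e^{\theta\beta V}\mid\mathcal X]\le\prod_{j\ge j_0}\big(1+je^{-\epsilon^3h_j/2}\big)\le2. \tag{13}$$

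*Step 4: a cover of $B$.* Work on $\Omega'$. An alarm in a stage $j\ge j_0$ makes all stages in $(j,J]$ dense, since $j^2\ge J$. We claim that there is $j_1\in[j_0,J]$ with two properties:

(a) every stage in $[j_0,j_1)$ is spoiled or misleading;

(b) every stage of $B$ after $j_1$ is spoiled.

If $v_{j_0-1}=n^*$, take $j_1=j_0$. The first change of vote in $[j_0,J]$, if there is one, occurs in a dense stage and raises an alarm. So all stages in $B\cap[j_0,J]$ are dense, and by Step 2 they are spoiled.

If $v_{j_0-1}\ne n^*$, let $j_1$ be the first stage in $[j_0,J]$ with an alarm, or $J$ if there is none. The later stages up to $J$ are dense, which gives (b). Now let $j\in[j_0,j_1)$ be clean. Then $v_j=v_{j_0-1}\ne n^*$, and so $u_j\le\mu_{v_j}+2\epsilon\le u$. There is no alarm in stage $j$, so $m_{n^*,j}D_{n^*,j}\ge\kappa h_j$. By (4) the stage is misleading, which gives (a).

Consider the long cycles whose intervals begin at or before $j_1$. They include all long cycles with $q=1$. Let $W_1$ be their total weight, and let $k_0$ be the largest of $j_1$ and their right endpoints. By (a), the interval $[1,k_0]$ is contained in the union of their intervals, the misleading stages, $[1,j_0-1]$ and $\{j_1\}$. As an initial piece it therefore costs at most
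$$W_1+\beta V+\beta\big((j_0-1)^2+h_{j_1}\big)\le W_1+\beta V+6J .$$
By (b), the intervals of the other long cycles cover the rest of $B$. As ordinary pieces they cost $W-W_1$. Hence $\mathrm{cost}_J(B)\le W+\beta V+6J$ on $\Omega'$.

Finally, $W$ is $\mathcal X$-measurable, so (11) and (13) give $\mathrm E[\mathbf 1_\Omega\, e^{\theta(W+\beta V)}]\le4$. Markov's inequality, (10) and (12) now give (9). ∎

### E. Proof of Theorem 1

Let $t_K<t\le t_{K+1}$, so that $K^2\le\ln t$. A suboptimal band is sensed either as a probe or as the leader. Summing Lemma 3 over $k\le K+1$ gives
$$\mathrm E[R(t)]\le\kappa C\ln t+O\big((\ln t)^{7/8}\big)+\sum_{J=1}^{K}\ell_{J+1}\mathrm P\{g_{J+1}\ne n^*\}. \tag{14}$$
We have $\ell_{J+1}=e^{J^2+O(J)}$, so the last term of (9) contributes $O(1)$ to the sum. It remains to treat the first term of (9).

(i) Here $b>\kappa$. For large $J$ we have $\beta_J=\kappa+J^{-1/4}$, and
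$$\gamma_J=1+\frac{(a-1)J^{-1/4}}{1+\beta_J}.$$
The $J$th contribution is at most $\exp(-cJ^{7/4}+O(J^{5/3}))$. The sum is bounded.

(ii) Here $\beta_J=b$ and $\gamma_J=\gamma$. The $J$th contribution is at most $\exp((1-\gamma)J^2+O(J^{5/3}))$. The right side of (14) is at most $t^{1-\gamma+o(1)}$.

(iii) Here $\gamma_J=1$, and $\theta>1$ is constant. The $J$th contribution is at most $\exp(-(\theta-1)J^2+O(J))$. The sum is bounded. ∎

## VI. LOWER BOUNDS

This section proves Theorem 2. For $\alpha\in\{a,b\}$ and small $\eta>0$, define a distribution on the nonnegative integers by
$$p_\alpha(j)=\eta\, j^{-\alpha-1}(1+\ln j)^2,\qquad j\ge1,$$
with the remaining mass at 0. Write
$$\bar p(t)=\sum_{j\ge t}p_a(j)\asymp t^{-a}(1+\ln t)^2,\qquad \zeta=\sum_j j\,p_a(j).$$
We can make $\zeta$ arbitrarily small by decreasing $\eta$.

The *countdown chain* jumps from state 0 to a state drawn from $p_a$, and from state $j\ge1$ to $j-1$. It is irreducible, and its return time to 0 obeys the second bound in (1). Its stationary mass is $1/(1+\zeta)$ at 0 and $\bar p(j)/(1+\zeta)$ at $j\ge1$.

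Started at 0, the chain is away from 0 in any given slot with probability at most $\sum_{j\ge1}\bar p(j)=\zeta$. This follows by decomposing according to the last visit to 0. The same bound holds under the stationary start.

### A. The Factor $\kappa$

Fix a consistent policy, an i.i.d. instance $P$ and a band $n\ne n^*$. Take $\nu'$ with mean above $\mu^*$ and $d=\mathrm{KL}(\nu_n\|\nu')<\infty$. Finiteness of $d$ implies that this mean is below 1. It suffices to prove
$$\liminf_{s\to\infty}\mathrm E_P[T_n(s)]/\ln s\ge\kappa/d,$$
since we can then take the infimum of $d$ over $\nu'$ and sum over $n$.

Suppose that this fails. By Markov's inequality, there are $0<A<\kappa/d$, $\delta>0$ and infinitely many $s$ with $P\{T_n(s)\le A\ln s\}\ge3\delta$. We consider only large $s$ of this kind. Choose $\rho_1\in(Ad,\kappa)$. If $\kappa=1$, put $\rho=1$. Otherwise choose $\rho$ with $\max\{1,\rho_1\}<\rho<\kappa$. Let $t=\lceil s^\rho\rceil$ and $G=\{T_n(t)\ge t/2\}$.

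Let $\mathcal L(r)$ be the sum of $\ln(d\nu_n/d\nu')$ over the observations of band $n$ up to time $r$. Define
$$\mathcal E_r=\{T_n(r)\le A\ln s,\ \ \mathcal L(r)\le\rho_1\ln s\}.$$
By the strong law of large numbers, the largest of the first $\lfloor A\ln s\rfloor$ partial sums of these i.i.d. log-likelihood ratios is $(Ad+o(1))\ln s$ almost surely. So $P(\mathcal E_r)\ge2\delta$ for all $1\le r\le s$.

Let $P_r$ be the law of the history up to $t$ when band $n$ draws from $\nu_n$ through slot $r$ and from $\nu'$ afterwards. Then $P_r(\mathcal E_r)=P(\mathcal E_r)\ge2\delta$. One of two cases must occur.

*Case 1: $P_r(\mathcal E_r\cap G^c)\ge\delta$ for some $r\le s$.* When $\kappa=1$ this always holds, with $r=s=t$. Let $Q$ be the i.i.d. instance with $\nu'$ in place of $\nu_n$. Since $dP_r/dQ=e^{\mathcal L(r)}$, we have $Q(G^c)\ge\delta s^{-\rho_1}$. Band $n$ is the unique best band under $Q$. Hence $\mathrm E_Q[R(t)]\ge c\,s^{\rho-\rho_1}$.

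*Case 2: $\kappa>1$ and $P_r(\mathcal E_r\cap G)\ge\delta$ for all $r\le s$.* Define an instance $H$ by driving band $n$ with the countdown chain, with reward law $\nu_n$ in state 0 and $\nu'$ in all other states. The other bands are as in $P$. Start the chain at 0, or from its stationary law for the claim about stationary starts.

Since $\rho(a-1)<1$, we can fix $\zeta$ so small that
$$\mu_n+\zeta<\mu^*,\qquad \zeta':=-A\ln(1-\zeta)<1-\rho(a-1).$$
Then $H\in\mathcal M(a,b)$ does not depend on $s$, and band $n$ is suboptimal under $H$.

Let $\Gamma_r$ be the event that the chain is at 0 in slot $r$ and in every earlier slot in which band $n$ is sensed, and then jumps to a state at least $t$ in slot $r+1$. The events $\Gamma_1,\dots,\Gamma_s$ are disjoint, because $s\le t$.

Fix a sequence of actions. By the Markov property, the state paths that satisfy $\Gamma_r$ for this sequence have total probability at least $(1-\zeta)^{T_n(r)+1}\bar p(t)$. On each such path, the sensed rewards have the laws prescribed by $P_r$. The action probabilities of the policy, given the observed history, are the same in both models. Integrating over histories gives
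$$H(G\cap\Gamma_r)\ge(1-\zeta)^{A\ln s+1}\,\bar p(t)\,P_r(\mathcal E_r\cap G)\ge c\,s^{-\zeta'}t^{-a}.$$
Summing over $r\le s$ yields
$$\mathrm E_H[R(t)]\ge c\,s^{1-\zeta'}t^{1-a}\ge c'\,s^{1-\zeta'-\rho(a-1)}.$$

In each case the regret on a fixed instance is at least a positive power of $t$. One of the cases occurs infinitely often, which contradicts consistency. This proves Theorem 2(i). ∎

### B. The Threshold and the Exponent

We construct two bands, each of which occasionally imitates the other. Fix $\eta$ so that $\zeta\le1/4$ and $p_a(0),p_b(0)\ge1/2$.

Consider a chain whose states are finite lists of nonnegative integers, started from the empty list. One transition has three steps:

1. Append an integer drawn from $p_a$.
2. Subtract 1 from every entry.
3. If some entry is negative, delete the first negative entry and all entries after it.

On its reachable states this chain is irreducible. The return time to the empty list is one more than a draw from $p_a$, as for the countdown chain. In particular, the list is empty in any given slot with probability at least $3/4$.

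For $i\in\{0,1\}$, let $X_i$ be the process of Bernoulli rewards with mean $1/4$ when $i$ plus the length of the list is even, and mean $3/4$ when it is odd. Call the slots with an empty list *home slots*.

While the first entry of the list counts down, the rest of the list evolves as a fresh copy of the chain. So $X_i$ is a concatenation of i.i.d. blocks. Each block is a home slot followed by the first $j$ slots of an independent copy of $X_{1-i}$, where $j$ is drawn from $p_a$. The stationary fraction of home slots is at least $4/5$. Hence $X_0$ has stationary mean at most $0.35$, and $X_1$ has stationary mean at least $0.65$.

In instance $H_i$, band 1 follows $X_i$, band 2 always pays $1/2$, and any further bands pay 0. If $b<a$, we make one change in $H_1$: the very first draw uses $p_b$, by means of one extra starting state. Both instances belong to $\mathcal M(a,b)$. For $b=a$, both are irreducible with fixed start.

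For $1\le r\le t-2$, let $G_r$ be the measure on $\{0,1\}^t$ that is the product of

* mass $1/4$ on each value of the first reward;
* the law of the first $r$ rewards of $X_0$, restricted to the event that its slot $r$ is a home slot;
* the law of the first $t-r-1$ rewards of $X_1$.

Its total mass is at least $3/8$.

Under $H_1$, the event that the first draw equals $r$ contributes at least $p_b(r)G_r$ to the law of the first $t$ rewards of band 1. Under $H_0$, consider the event that the first draw is 0, that slot $r+1$ is a home slot, and that the draw made on leaving this slot is at least $t$. It contributes at least $\frac12\bar p(t)G_r$. In each instance these events are disjoint for different $r$. Both laws therefore dominate
$$G_*=\sum_{r=1}^{t-2}\min\{p_b(r),\ \bar p(t)/2\}\,G_r .$$

Put $s=t^{a/(b+1)}\le t$. For large $t$ and integers $r\in[s/4,s/2]$, the minimum is at least $c\,t^{-a}(\ln t)^2$. So $G_*$ has mass at least
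$$c\,s\,t^{-a}(\ln t)^2=c\,t^{-\gamma}(\ln t)^2 .$$

Given the reward sequence of band 1, the law of $T_1(t)$ is the same in both instances. The regret is at least $0.15\,T_1(t)$ under $H_0$ and at least $0.15\,(t-T_1(t))$ under $H_1$. Thus the two expected regrets sum to at least $0.15\,t$ times the mass of $G_*$. This is the required bound.

It remains to treat stationary starts, for which $b=\gamma=a-1$. In $H_0$, let band 1 follow the stationary countdown chain, paying $1/4$ in state 0 and $3/4$ elsewhere. In $H_1$, let it always pay $3/4$. Under $H_0$, the initial state is at least $t$ with probability at least $c\,t^{1-a}(\ln t)^2$. On that event the rewards in the two instances agree up to time $t$, and the argument of the previous paragraph applies. This proves Theorem 2(ii). ∎

## VII. CONCLUSIONS

Logarithmic weak regret has been extended from finite-state Markov bands to hidden chains with heavy-tailed return times. It is attainable on $\mathcal M(a,b)$ exactly when $b(a-1)>1$. The threshold is the golden ratio for fixed initial states and 2 for stationary ones. Above the threshold, tolerating this memory multiplies the Lai–Robbins constant by exactly $\max\{1,1/(a-1)\}$. Below it, the optimal regret exponent is $1-ab/(b+1)$.

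The constant has been shown to be optimal at i.i.d. instances, and hence as a function of the stationary reward distributions. Particular dependent instances may admit a smaller one. The stage lengths were chosen for the proofs, and performance over short horizons has not been studied.
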